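# One Transformer Can Do Arithmetic at Every Length, but Not Step by Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought (CoT) is supposed to help a transformer by letting it write down the steps of a computation. For arithmetic in $\mathbb Z_p$, Yu, Gao and Zhang proved that no single transformer can write these steps at all input lengths if its confidence stays bounded away from zero. They conjectured that arithmetic cannot be memorized at all, with or without CoT. We settle this conjecture in their model, the causal softmax transformer without position encoding. The answer depends on what the CoT is allowed to say.

First, no transformer evaluates all expressions step by step: the first line of its CoT is wrong on infinitely many inputs. This holds at every depth and width, for arbitrary real weights and exact arithmetic, and with no assumption on confidence. The same argument rules out answering without CoT, copying a string, and writing its running parities. Second, one transformer with integer weights and no additional symbols does memorize arithmetic, using a CoT that contains no digit before the final answer. Requiring the CoT to consist of the usual steps therefore turns a solvable task into an unsolvable one.

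## 1 Introduction

The standard explanation of CoT [22] is that it lets a transformer follow an algorithm one step at a time. Feng et al. [6] made this precise for arithmetic. For each length bound, they built a transformer that rewrites an expression line by line until only its value remains. But knowing an algorithm means that *one* model works at *all* lengths.

Yu, Gao and Zhang [24] formulated this as the memorization of the infinite language $\mathbf{Arith}_p$. They proved that no transformer solves it, directly or step by step, if the correct token must always win by a fixed margin, which they call the confidence. Their Conjecture 6.4 states that no fixed-precision transformer memorizes $\mathbf{Arith}_p$, with or without CoT.

Their proof shows that the influence of one token tends to zero. This says nothing about greedy decoding, which can act on an arbitrarily small difference between logits. Two questions remain.

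**Question 1.** Can one transformer do arithmetic step by step at every length if its confidence may vanish?

**Question 2.** If it cannot, is the obstacle the task or the steps?

We answer both.

**1. No transformer does arithmetic step by step** (Theorem 4.2). Every transformer already fails on the first line, for expressions built from $0,1,+,\times$. This holds whichever operations it chooses to perform on that line. The no-CoT half of the conjecture follows from the same construction.

**2. The obstruction applies to other standard CoT formats** (Theorem 4.1 and Corollary 4.3). Every transformer has pairs of inputs that it cannot tell apart by the time it has reproduced their common prefix. Hence it cannot restate its input or list the prefix products of a word over a nontrivial finite group.

**3. An unrestricted CoT does memorize arithmetic** (Theorem 5.1). The CoT half of the conjecture is false as literally stated, although it is true for the step-by-step CoT that motivated it. The obstacle is the steps.

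The main work is in the first two results, which require control of the signs of arbitrarily small quantities along a CoT of unbounded length. We obtain it by showing that activations on nearly periodic words belong to a Noetherian ring.

## 2 Related work

**Limits of transformers.** Hahn [7], Pasten et al. [15] and Yu et al. [24] derive limitations from the vanishing influence of a token, under a confidence requirement. Barbero et al. [3] show that rounding causes copying failures. Huang et al. [8] and Kraus et al. [11] study barriers within a framework for length generalization.

The closest work is that of Qiao et al. [19], whose model also has rotary position encoding. They rule out arithmetic at all lengths for rounded activations or positive confidence. They also show that the weights following a fixed calculation rule have measure zero. For transformers without position encoding, we show that this set of weights is empty, even when the order of calculation is free.

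For real weights and no margin, Dooley et al. [4] and Pasten et al. [16] obtain languages that transformers without CoT cannot recognize, by counting and diagonalization. We know of no earlier impossibility theorem for step-by-step arithmetic or copying that holds at every depth without a precision, margin or genericity assumption.

**Universality of CoT.** Transformers with CoT simulate Turing machines using hard attention [13]. Jiang et al. [10] simulate counter machines using length-scaled softmax, with relative position encodings for general inputs. Yin and Gao [23] recover the input without position encoding, using continuous thoughts and layer normalization. Theorem 5.1 takes the idea of counters from [10], and that of encoding positions through the transcendence of $e$ from [24]. Pfau et al. [17] showed that uninformative tokens can support hidden computation.

**Methods.** Controlling signs through asymptotic series that determine their functions is the method behind finiteness theorems for limit cycles [9]. Our division argument follows the Weierstrass theory of van den Dries and Speissegger [5]. The substitution in Appendix A.2 is a variant of the Prouhet–Thue–Morse construction.

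## 3 Prerequisite

**Data.** Words are finite sequences over a finite set $\Gamma$, and $\mathrm{len}(x)$ is the length of $x$. For a prime $p$, the symbols of $\mathbf{Arith}_p$ are the digits $0,\dots,p-1$, the binary operators $+,-,\times,/$, two brackets, and $=$. The language consists of the pairs $(x,y)$ in which $x$ is an expression with value $y\in\mathbb Z_p$.

**Transformer.** A *feature* is a real function of nonempty words, thought of as an activation at the last position. A transformer $F$ is a finite list of features. Each is obtained from earlier ones in one of four ways:

- **(F1)** a function of the last symbol;
- **(F2)** $\psi(f_1,\dots,f_n)$, where $\psi:\mathbb R^n\to\mathbb R$ is real analytic;
- **(F3)** $\mathrm{Relu}(f)$;
- **(F4)** attention with query vector $\mathbf q$, key vector $\mathbf k$ and value $g$,
$$x\mapsto \frac{\sum_{x'}e^{\langle \mathbf q(x),\mathbf k(x')\rangle}g(x')}{\sum_{x'}e^{\langle \mathbf q(x),\mathbf k(x')\rangle}},$$
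where $x'$ runs over the nonempty prefixes of $x$.

By induction, all features are bounded. One feature is designated as the logit of each symbol and of the stop symbol $\gamma_0$. The prediction $\widehat F(x)$ is the symbol with the largest logit, with ties broken in a fixed order.

**Remark 3.1.** The model of [24] is the case where every $\psi$ is affine. To realize such a list in that model, give each feature its own coordinate and layer. Our definition also covers GELU, gated feedforward layers, and LayerNorm with a positive stabilizer.

**Memorization.** A transformer memorizes a language *without CoT* if $\widehat F(x)=y$ for every pair $(x,y)$. With CoT, it appends its predictions to $x$ until it predicts $\gamma_0$, and the last appended symbol must be $y$.

**Definition 3.2** (following [24]). A transformer solves $\mathbf{Arith}_p$ *step by step* if its CoT on every $(x,y)$ has the form ${}=x_1=\cdots=x_n=y$, where each line is obtained from the preceding expression by correct computations.

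We need this definition only for sums of products of digits. There, a computation replaces two adjacent factors by their product, or two adjacent one-digit terms by their sum. A line may perform any number of computations, including none, in any order.

## 4 Step-by-step reasoning at every length is impossible

In this section the weights are arbitrary real numbers, and $\Gamma$ may contain additional symbols. All proofs are in the appendices.

### 4.1 Inputs that a transformer cannot tell apart

Given words $a,b$, we treat them as two letters. A word in these letters is *sparse* if it does not contain $aa$.

**Theorem 4.1.** *Let $F$ be a transformer, $u$ a word, and $v,a,b,e$ nonempty words. There is a sparse word $x_*$, beginning with $b$ and ending with $a$, with the following property.*

*For every $\Lambda$ there are sparse words $y,y'$, beginning with $a$ and $b$ respectively and both ending with $b$, such that for infinitely many $m$,*
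$$\widehat F(u\,v^m x_*\,y\;e\,v^k\xi)=\widehat F(u\,v^m x_*\,y'\;e\,v^k\xi)$$
*for all $0\le k\le\Lambda m$ and all words $\xi$ with $\mathrm{len}(\xi)\le\Lambda$.*

Here $u$ is an optional prompt or start symbol, $e$ is a separator, and $v^k\xi$ is the CoT written so far. Since $\Lambda$ is chosen after $x_*$, this CoT can reproduce the entire common prefix $v^mx_*$. The transformer still cannot tell whether $a$ or $b$ comes next.

The proof makes $y$ and $y'$ agree in all subsequence counts up to a high order, so their activations differ by a high power of $1/m$. This alone is insufficient, because an activation can be smaller than any prescribed power. The Artin–Rees lemma converts the absolute estimate into a relative one. A suitable common suffix of $y$ and $y'$ then makes all relevant signs agree.

### 4.2 Arithmetic, copying and state tracking

**Theorem 4.2.** *Let $p$ be a prime and $F$ a transformer.*

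1. *$F$ does not solve $\mathbf{Arith}_p$ step by step. It fails to write a correct first line on infinitely many expressions built from $0,1,+,\times$.*
2. *$F$ does not memorize $\mathbf{Arith}_p$ without CoT, or with a CoT of bounded length.*

This removes the confidence assumption from Proposition 6.3(2) of [24].

**Corollary 4.3.** *No transformer performs either of the following tasks on all inputs.*

1. *Continue $x\#$ with $x$, for binary words $x$.*
2. *Continue $g_1\cdots g_n\#$ with the list $g_1,\ g_1g_2,\ \dots,\ g_1\cdots g_n$ of products in a fixed nontrivial finite group, written in the same alphabet.*

For the group $\mathbb Z_2$, the second task is the usual CoT for parity.

## 5 An unrestricted CoT memorizes arithmetic

**Theorem 5.1.** *For every prime $p$, a transformer in the model of [24] memorizes $\mathbf{Arith}_p$ with CoT. It has integer weights and uses only the $p+7$ symbols of the language and $\gamma_0$. Its CoT contains no digit before the final answer.*

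The CoT consists of long runs of operators and opening brackets. Their lengths implement a counter machine, which identifies the input by measuring one real number. Together with Theorem 4.2, this decides the conjecture under each reading.

| Permitted CoT | Does one transformer memorize $\mathbf{Arith}_p$? |
|---|---|
| None, or bounded length | No, even with real weights |
| Step by step | No, even with real weights |
| Unrestricted | Yes, with integer weights |

## 6 Conclusion

CoT enables a single transformer to evaluate all arithmetic expressions, but no transformer can do so by the usual line-by-line calculation. In this model, prescribing the form of the reasoning has a cost that no finite depth, width or precision can offset.

**Limitation and Future Work.** Theorem 4.1 gives no bound on the length of the first failure. It does not cover position encodings, length-scaled attention or discontinuous activations. It also requires the long part of the CoT to repeat the same word $v$ as the input. Extending it to the rotary model of [19] is a natural next problem. The CoT in Theorem 5.1 is extremely long and has vanishing confidence, so that result concerns expressive power only.

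## A Preliminary results

### A.1 Classical facts

**Fact A.1** [1]. Let $\mathfrak m,J$ be ideals of a Noetherian ring in which $1+\mathfrak m$ consists of units.

- *Artin–Rees:* for some $c$, $J\cap\mathfrak m^{c+D}\subset\mathfrak m^DJ$ for all $D\ge0$.
- *Nakayama:* if $J'\subset J\subset J'+\mathfrak mJ$ for an ideal $J'$, then $J'=J$.
- *Krull:* $\bigcap_K(J+\mathfrak m^K)=J$.

For an integer $M\ge2$, a small $\rho>0$ and $k$ modulo $2M$, put
$$\Sigma_k(\rho)=\{0<|\eta|<\rho,\ |M\arg\eta-k\pi|<\pi/2+\rho\}.$$

**Fact A.2** (Ramis–Sibuya and Watson [2, 21]). Let $g_k$ be bounded holomorphic functions on $\Sigma_k(\rho)$ with values in a Banach space. Suppose $\|g_k-g_{k+1}\|=O(\exp(-\rho|\eta|^{-M}))$ on the overlaps. Then the $g_k$ have a common asymptotic expansion $\sum_j a_j\eta^j$, uniformly on smaller sectors. If this expansion is zero, then every $g_k$ is zero.

**Fact A.3** [18]. Consider a homogeneous linear differential equation of order $d+1$ with constant coefficients and real characteristic roots. A nonzero real solution has at most $d$ real zeros, counted with multiplicity.

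### A.2 Polynomial functions of words

For words in two letters $A,B$, define the multiplicative Magnus map by $\mu(A)=1+X_A$ and $\mu(B)=1+X_B$, with noncommuting variables. The coefficient of $X_w$ in $\mu(y)$ is the number $\binom yw$ of occurrences of $w$ as a subsequence of $y$ [12].

Let $\mu_K$ be $\mu$ modulo terms of degree greater than $K$. It takes unipotent values in a finite-dimensional algebra. Thus $\mu_K(y)$ is invertible, and $\mu_K(y)^s$ is a polynomial in $s$. Call a function of $y$ *polynomial of degree at most $K$* if it is a linear function of $\mu_K(y)$.

We use the substitution
$$\varphi(A)=ABBBA,\qquad\varphi(B)=BABAB.$$
Both $\varphi^K(A)$ and $\varphi^K(B)$ have length $5^K$ and avoid $AA$. The first begins and ends with $A$, and the second with $B$.

**Lemma A.4.**

1. *Products of polynomial functions are polynomial. If $P$ is polynomial and $c$ is a letter, then $y\mapsto\sum_{y'c\text{ prefix of }y}P(y')$ is polynomial.*
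2. *$\mu_K(\varphi^K(A))=\mu_K(\varphi^K(B))$.*
3. *Given nonzero polynomial functions $P_1,\dots,P_n$ and words $\rho_1,\dots,\rho_n$, some $x\in\{B,AB\}^*$ satisfies $P_i(x\rho_i)\neq0$ for every $i$.*

*Proof.* (1) Count pairs of occurrences by the union of their positions. This expresses $\binom yw\binom y{w'}$ as a linear combination of subsequence counts. The stated prefix sum sends $\binom yw$ to $\binom y{wc}$.

(2) Suppose $\mu(U)-\mu(V)$ has no terms of degree at most $k$. Then
$$\mu(UV)-\mu(VU)=[\mu(U)-\mu(V),\mu(V)-1]$$
has none of degree at most $k+1$. The words $UVVVU$ and $VUVUV$ differ by adjacent transpositions, so induction applies.

(3) Let $K$ bound the degrees. The span of $\mu_K(\{B,AB\}^*)$ is a subalgebra. It contains $\mu_K(B)^{-1}$ and hence $\mu_K(A)$, so it is the whole algebra. Since $\mu_K(\rho_i)$ is invertible, some $x_i\in\{B,AB\}^*$ has $P_i(x_i\rho_i)\ne0$. Each $P_i(x_1^{s_1}\cdots x_n^{s_n}\rho_i)$ is therefore a nonzero polynomial in $s_1,\dots,s_n$. Choose nonnegative integers at which none vanishes. ∎

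### A.3 A Noetherian ring

Fix $M$. Let $R_n$ be the ring of germs $g(\eta,\zeta)$, for small $\eta>0$ and $\zeta$ near $0\in\mathbb C^n$, with the following property. For some $\rho$ there are bounded holomorphic functions $g_k$ on $\Sigma_k(\rho)\times\{|\zeta|<\rho\}$ such that $g_0$ extends $g$ and the overlap estimate of Fact A.2 holds uniformly in $\zeta$.

By that fact, $g$ has an expansion $\sum_j a_j(\zeta)\eta^j$ that determines it. Expanding the $a_j$ gives its Taylor series in $\mathbb C[[\eta,\zeta]]$.

**Lemma A.5.** *The ring $R_n$ is Noetherian. If the Taylor series of $g$ lies in the ideal generated by the Taylor series of $h_1,\dots,h_s$, then $g\in(h_1,\dots,h_s)R_n$.*

*Proof.* We shrink $\rho$ whenever necessary. By Fact A.2, $g$ is a unit if $a_0(0)\ne0$, and $g/\eta\in R_n$ if $a_0\equiv0$. Hence every nonzero ideal has the form $\eta^jI$, where $I$ contains some $g$ with $a_0\not\equiv0$. This proves that $R_0$ is Noetherian.

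Let $n\ge1$. After a linear change of $\zeta$, the function $a_0(0,\dots,0,\zeta_n)$ has finite order $d$ at zero. Choose a small circle in $\zeta_n$ that neither meets nor encloses another zero. When the other variables are small, each $g_k$ is bounded away from zero on the circle and has exactly $d$ zeros inside.

Given $h\in R_n$, divide $h_k$ by $g_k$ using the Weierstrass division theorem. The quotient and the $d$ coefficients of the remainder are given by Cauchy integrals over this circle, with denominators bounded away from zero. They are therefore bounded, and Lipschitz in $(g_k,h_k)$ for the supremum norm. So they inherit the overlap estimate. Thus $R_n/(g)$ is a finite $R_{n-1}$-module, and $I$ is finitely generated by induction.

For the second assertion, let $\mathfrak n=(\eta,\zeta)$ be the maximal ideal. Successive restriction to coordinate hyperplanes and division by coordinates shows that an element whose Taylor series has order at least $K$ lies in $\mathfrak n^K$. Truncating the formal cofactors therefore gives $g\in(h_1,\dots,h_s)+\mathfrak n^K$ for every $K$. Apply Krull's theorem. ∎

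## B Features on nearly periodic words

Fix $F$, $u$ and $v$.

### B.1 Marks and templates

For each symbol $c$, define a limit value $f^\infty(c)$ along the list of features. For (F1)–(F3), apply the defining operation to the earlier limit values. For (F4), use the query $\mathbf q^\infty(c)$ and sum over the symbols $v[i]$ of $v$, with keys $\mathbf k^\infty(v[i])$ and values $g^\infty(v[i])$.

The *gate* of a feature $\mathrm{Relu}(f)$ is $1$ if $f>0$, and $0$ otherwise. A *mark* on $c$ assigns a bit to every such feature, subject to one constraint: the bit is $1$ if $f^\infty(c)>0$, and $0$ if $f^\infty(c)<0$.

At a marked position we evaluate $\mathrm{Relu}(f)$ as the bit times $f$. The prefix $u$ is left unmarked. A feature takes its true value whenever the bits equal the gates of all Relu features on which it depends.

A *template* is a tuple $T=(w_1,\xi_1,\dots,w_r,\xi_r)$ of marked words, in which each $w_i$ is a marked copy of $v$ and $\xi_r$ is nonempty. For integers $0\le N_1\le\dots\le N_r$, let $f_T(N)$ be the value of $f$ on
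$$u\,w_1^{N_1}\xi_1\,w_2^{N_2-N_1}\xi_2\cdots w_r^{N_r-N_{r-1}}\xi_r .$$
Tuples $N$ are always assumed ordered in this way.

Every earlier marked position is described by a template too. A position in $\xi_i$ has arguments $(N_1,\dots,N_i)$. A position in the $i$-th run of copies of $v$ has arguments $(N_1,\dots,N_{i-1},j)$, where $N_{i-1}\le j<N_i$ and $N_0=0$.

Given marked words $A,B$, a *family* $T_y$, $y\in\{A,B\}^*$, has $\xi_1=\xi'y\xi''$ and everything else fixed. If $r=1$, we require $\xi''$ to be nonempty.

### B.2 Formal series

Let $L\ge1$ bound the number of attention features. Let $\mathcal S$ be the ring of real formal series in the monomials
$$\prod_{i\le r}(\log N_i)^{l_i}N_i^{-k_i},\qquad k_i,l_i\ge0,\qquad \sum l_i\le L\sum k_i .$$
The *order* of a monomial is $\sum k_i$. Each monomial is a product of monomials of order one, of which there are finitely many. Hence $\mathcal S$ is a quotient of a power series ring and is Noetherian. If $\mathfrak m$ is the ideal of series of positive order, then $\mathfrak m^K$ consists of the series of order at least $K$.

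**Lemma B.1.** *Each $f_T$ has a series $\hat f_T\in\mathcal S$ with the following properties.*

1. *For all $K$ and $\Lambda$, $f_T$ equals the terms of order less than $K$ up to $O(N_1^{1/2-K})$ when $N_r\le\Lambda N_1$.*
2. *The constant term is $f^\infty(c)$, where $c$ is the last symbol. Every other monomial contains $N_r^{-1}$.*
3. *In a family, every coefficient of $\hat f_{T_y}$ is a polynomial function of $y$.*

*Proof.* We use induction on the list of features. Case (F1) is immediate, and (F2) follows from Taylor's formula at the constant terms. Case (F3) is multiplication by a bit, and the constraint on marks gives the correct constant term.

For (F4), divide the numerator and denominator by $N_r$, and expand
$$e^{\langle\mathbf q,\mathbf k\rangle}g=\sum_\alpha\frac{(\mathbf q-\mathbf q^\infty(c))^\alpha}{\alpha!}\,h_\alpha,\qquad h_\alpha=\mathbf k^\alpha e^{\langle\mathbf q^\infty(c),\mathbf k\rangle}g .$$
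Features are bounded, so only finitely many $\alpha$ matter at each order. Each $h_\alpha$ has an expansion by the case (F2). It remains to sum $h_\alpha$ over all positions and divide by $N_r$.

The words $u$ and $\xi_i$ contribute finitely many series, each multiplied by $N_r^{-1}$. The constant terms on a copy of $v$ do not depend on its marks. They therefore sum to a constant times $N_r$ over all runs.

For the other terms, the Euler–Maclaurin formula gives
$$\sum_{N'\le j<N}j^{-k}\log^lj\sim E(N)-E(N'),\qquad k\ge1,$$
where $E$ involves only $N^{-k'}\log^{l'}N$ with $k'\ge k-1$ and $l'\le l+1$. After division by $N_r$, the order has not decreased, and the logarithmic degree has increased by at most one. This accounts for the bound $L$.

In runs after the first, the remainders sum to $O(N_1^{3/2-K})$. In the first run, for $K\ge2$, they sum to a constant plus $O(N_1^{3/2-K})$. Finally, the normalized denominator has a positive constant term and can be inverted. This proves (1) and (2).

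In a family, these operations add coefficients, multiply them, and sum them over positions in $y$. The constant terms and the first run do not depend on $y$. So (3) follows from Lemma A.4(1). ∎

In particular, the gate of $\mathrm{Relu}(f_T)$ satisfies the constraint on marks once $N_1$ is large and $N_r\le\Lambda N_1$.

### B.3 Analytic continuation

We replace $N_i$ and $\log N_i$ by independent complex variables $z_i$ and $\ell_i$. Let $\Omega_\pm(\delta)$ be defined by
$$|z_i|>1/\delta,\qquad|\arg(\pm z_i)|<\pi/2+\delta,\qquad|\ell_i|<|z_i|^\delta,\qquad|z_i|<|z_j|^{1+\delta}\ \ (i<j).$$

Let $\mathcal A_r$ consist of pairs $h=(h_+,h_-)$, holomorphic on these domains for small $\delta$, with $h_+$ real at real points. We require that for every $\kappa>0$ there is $\delta>0$ such that
$$h_\pm=O(|z_r|^\kappa),\qquad h_+-h_-=O\big(|z_r|^\kappa e^{-\delta\min_i|z_i|}\big)\tag{1}$$
on $\Omega_\pm(\delta)$ and on their intersection, respectively. Put $\mathcal A_0=\mathbb R$.

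The algebra $\mathcal A_r$ contains $\mathcal A_{r-1}$, all $\ell_i$ and all $1/z_i$. For $r\ge2$, setting $(z_r,\ell_r)=(z_{r-1},\ell_{r-1})$ maps it into $\mathcal A_{r-1}$. The *trace* of $h$ is $h_+$ evaluated at $z_i=N_i$, $\ell_i=\log N_i$. It is defined for all real ordered $N$ with $N_1$ large. Finally, put
$$\mathcal B_r=\{c+P/z_r+Q/z_r^2:\ c\in\mathbb R,\ P\in\mathcal A_{r-1}[\ell_r],\ Q\in\mathcal A_r\}.$$

We also use these definitions with an additional parameter $\chi$ in a complex ball. All functions, including constants, then depend holomorphically on $\chi$, and all bounds are uniform.

**Lemma B.2.** *For $h=c+P/z_r+Q/z_r^2\in\mathcal B_r$, there is $H=cz_r+\tilde P+\tilde Q/z_r$, with $\tilde P\in\mathcal A_{r-1}[\ell_r]$ and $\tilde Q\in\mathcal A_r$, whose trace satisfies*
$$H(\dots,N_r+1)-H(\dots,N_r)=h(\dots,N_r).$$

*Proof.* Write $z=z_r$ and $\ell=\ell_r$. Let $\tilde P$ be an antiderivative of $P$ in $\ell$. Then
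$$\tilde P(\ell+\log(1+1/z))-\tilde P(\ell)-P/z\in z^{-2}\mathcal A_r .$$
So it suffices to treat $h=Q/z^2$. Keep the earlier variables fixed and define
$$G_\pm(w)=\frac{Q_\pm(z+w,\ \ell+\log(1+w/z))}{(z+w)^2},\qquad H_+=-\sum_{j\ge0}G_+(j),\qquad H_-=\sum_{j\le-1}G_-(j).$$
The trace of $H_+$ has the required difference. We verify (1) for $\tilde Q=zH$.

Take $\kappa<1$ and the corresponding $\delta$ for $Q$. Work in $\Omega_\pm(\delta')$ with $\delta'$ sufficiently small. Every shift used below keeps $z+w$ in the relevant sector and satisfies $|z+w|\ge|z|/4$, so the shifted point lies in $\Omega_\pm(\delta)$. Since $|z\pm j|\ge(|z|+j)/2$ for $j\ge0$, we obtain $H_\pm=O(|z|^{\kappa-1})$.

On the intersection, suppose $\operatorname{Im}z>0$; the other case is symmetric. Integrate $G_\pm(w)/(e^{2\pi iw}-1)$ around the respective quadrants
$$\pm(\operatorname{Re}w+\tfrac12)\ge0,\qquad\operatorname{Im}w\ge-\tfrac12\operatorname{Im}z .$$
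The contributions at infinity vanish because $\kappa<1$. By the residue theorem, the two integrals add up to $H_--H_+$.

On the horizontal sides, the kernel $1/(e^{2\pi iw}-1)$ is $O(e^{-\pi\operatorname{Im}z})$. The common vertical side is traversed in opposite directions, and the kernel has modulus at most one there. Its contribution is at most
$$\int|G_+-G_-|\,|dw|=O\big(|z|^{\kappa-1}e^{-(\delta/4)\min_i|z_i|}\big).$$
This proves (1). ∎

**Lemma B.3.** *For large $N_1$, each $f_T$ is the trace of an element of $\mathcal B_r$ with constant term $f^\infty(c)$, where $c$ is the last symbol.*

*Proof.* Again use induction on the list. Cases (F1) and (F3) are immediate. For (F2), write the arguments as $\mathbf c+\mathbf h$, where $\mathbf c$ is their constant term and $\mathbf h=O(|z_r|^{-1/2})$. Then
$$\psi(\mathbf c+\mathbf h)=\psi(\mathbf c)+\nabla\psi(\mathbf c)\cdot\mathbf h+\sum_{i,j}h_ih_j\psi_{ij}(\mathbf h),$$
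with $\psi_{ij}$ holomorphic near zero. The $\psi_{ij}$ are bounded and Lipschitz there, so $\psi_{ij}(\mathbf h)\in\mathcal A_r$. Hence the result lies in $\mathcal B_r$.

For (F4), first replace the query by a parameter $\chi$ near $\mathbf q^\infty(c)$. The sum of $e^{\langle\chi,\mathbf k\rangle}g$ over one copy of $v$ in the $i$-th run is the trace of an element of $\mathcal B_i$. Its constant term $c_0(\chi)$ is the same for every $i$.

Sum over each run using Lemma B.2. The linear terms telescope. The positions in $u$, and a fixed number of initial copies of $v$, contribute an entire function of $\chi$. Adding the positions in the $\xi_i$, we find that the numerator is the trace of
$$c_0(\chi)z_r+P(\chi)+Q(\chi)/z_r,\qquad P\in\mathcal A_{r-1}[\ell_r],\quad Q\in\mathcal A_r .$$

Now substitute the element of $\mathcal B_r$ representing $\mathbf q$ for $\chi$. Cauchy's estimates in $\chi$ show that this preserves (1), and that $P(\mathbf q)-P(\mathbf q^\infty(c))\in z_r^{-1}\mathcal A_r$. Thus the numerator divided by $z_r$ lies in $\mathcal B_r$. So does the denominator, whose constant term is positive. The argument for (F2) handles their quotient. ∎

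### B.4 From series to inequalities

Use Lemma B.3 to extend $f_T$ to real $N$. For $r\ge2$, put $\partial=N_r\,\partial/\partial N_r$. This operator also acts on $\mathcal S$ and preserves every $\mathfrak m^K$.

**Proposition B.4.** *Let $g,g_1,\dots,g_n$ be real linear combinations of functions $\partial^if_T$, for templates with the same $r$, where $i=0$ if $r=1$. Let hats denote the corresponding series. If $\hat g\in\mathfrak m^D(\hat g_1,\dots,\hat g_n)$, then for every $\Lambda$,*
$$|g(N)|\le O(N_1^{-D/2})\max_j|g_j(N)|$$
*whenever $N_1$ is large and $N_r\le\Lambda N_1$. In particular, $\hat g=0$ implies $g=0$ there.*

*Proof.* Put $\theta_i=N_i/N_1$. By compactness, it suffices to work near one ordered point $\theta^*$, with $\theta_1=1$ fixed. Choose $\delta$ suitable for the finitely many elements of $\mathcal B_r$ involved, and an even $M\ge2L$ with $M\delta>1$. Substitute
$$z_i=\theta_i\eta^{-M},\qquad\ell_i=\lambda/\eta+\log\theta_i .\tag{2}$$

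On $\Sigma_k(\rho)$, use the plus component for even $k$ and the minus component for odd $k$. For small $\rho$ and small $\zeta=(\lambda,\theta_2-\theta_2^*,\dots,\theta_r-\theta_r^*)$, the substituted points lie in the relevant domains. By (1), each $f_T$ gives an element of $R_r$. So do its derivatives under $\partial=\theta_r\,\partial/\partial\theta_r$. The original functions are recovered at $\eta=N_1^{-1/M}$ and $\lambda=\eta\log N_1$, both of which tend to zero.

Substitution (2) also defines a homomorphism $\iota:\mathcal S\to\mathbb C[[\eta,\zeta]]$. It commutes with $\partial$ and maps $\mathfrak m$ into $(\eta^{M/2})$.

We claim that $\iota(\hat f_T)$ is the Taylor series of $f_T$. Fix a rational ordered $\theta$ near $\theta^*$, and let $N_1\to\infty$ through multiples of its denominators. Both series give expansions of $f_T$ in the functions
$$\eta^j\lambda^l=N_1^{-(j+l)/M}\log^lN_1 .$$
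These have distinct growth rates, so their coefficients agree. The coefficients are analytic in $\theta$, and the chosen points are dense in an open set. This proves the claim.

Lemma A.5 now gives $g=\eta^{MD/2}\sum_jh_jg_j$ with $h_j\in R_r$. The $h_j$ are bounded, which proves the inequality. ∎

For $r=1$, it follows that $f_T$ is either eventually zero or eventually has the sign of its leading coefficient.

## C Proof of Theorem 4.1

### C.1 A lemma on signs

Signs take the three values $-,0,+$. The essential point below is that $d$, $s$ and $K$ do not depend on $t$.

**Lemma C.1.** *Fix a family $T_y$, a feature $f$ and $\Lambda>1$, and write $g_y=f_{T_y}$. There is $d$ such that the following holds for all sufficiently large $s,K$ and every $t\ge1$. Put $Y=\{\varphi^K(A),\varphi^K(B)\}^t$.*

1. *Take any sequence of points $N$ with $N_1\to\infty$ and $N_r\le\Lambda N_1$. There are $W\in\{A,B\}^s$ and a subsequence along which the sign of $g_{yW}(N)$ is the same for all $y\in Y$.*
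2. *Let $r\ge2$. Take any sequence $N'=(N_1,\dots,N_{r-1})$ with $N_1\to\infty$ and $N_{r-1}\le\Lambda N_1$. There are $W\in\{A,B\}^s$ and a subsequence with the following property. After removing at most $d$ integers $N_r$ from $[N_{r-1},\Lambda N_{r-1}]$, the sign of $g_{yW}(N',N_r)$ on the remaining integers is the same for all $y\in Y$ and changes at most $d$ times.*

*Proof.* We prove (2) in three steps and then obtain (1).

**Step one: generators that work after every prefix.** Let $|y|$ count the letters $A,B$. Each coefficient of $\hat g_{yA^{\tau-|y|}}$ is a polynomial in $\tau$. These polynomials define a series $G_y$ in the ring $\mathcal S_\tau$, which is defined like $\mathcal S$ but with coefficients in $\mathbb R[\tau]$. This ring is Noetherian, and $1+\mathfrak m$ consists of units. Setting $\tau=|y|$ recovers $\hat g_y$.

Let $J$ be the ideal generated by all $\partial^iG_y$. It is generated by those with $i\le d_0$, for some $d_0$. Let $c$ be its Artin–Rees constant. We claim that for all large $s$ and every word $x$,
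$$J=J_x:=\big(\partial^iG_{xW}:\ i\le d_0,\ |W|=s\big).\tag{3}$$

Let $K_0$ bound the degrees in $y$ of the coefficients of $\hat g_y$ of order at most $c$. Modulo $\mathfrak m^{c+1}$, the series $G_y$ is a linear function of
$$\nu(y)=\mu_{K_0}(y)\mu_{K_0}(A)^{-|y|}.$$
Since $\nu(yA)=\nu(y)$, the spans of $\{\nu(W):|W|=s\}$ increase with $s$. They stabilize at a finite-dimensional space $E$, which contains every $\nu(y)$.

The injective linear map $Z\mapsto\mu_{K_0}(x)Z\mu_{K_0}(A)^{-|x|}$ sends $\nu(W)$ to $\nu(xW)$. It therefore maps $E$ onto itself. So each $G_y$ is congruent modulo $\mathfrak m^{c+1}$ to a real linear combination of the $G_{xW}$. Applying $\partial^i$ for $i\le d_0$ gives
$$J\subset J_x+(J\cap\mathfrak m^{c+1})\subset J_x+\mathfrak mJ .$$
Nakayama's lemma proves (3).

**Step two: relative estimates.** Choose $n>Lc$ so large that $d=n(c+1)-1\ge d_0$. The operator
$$\mathcal P=\prod_{k=0}^c(\partial+k)^n$$
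has order $d+1$ and annihilates all monomials of order at most $c$. Hence $\mathcal PG_y\in J\cap\mathfrak m^{c+1}\subset\mathfrak mJ$.

Put $D=2d+2$. Let $K$ bound the degrees in $y$ of the coefficients of order less than $c+D$. Fix $x\in Y$. By Lemma A.4(2), for every $y\in Y$,
$$G_{yW}-G_{xW}\in J\cap\mathfrak m^{c+D}\subset\mathfrak m^DJ .$$

Use (3), set $\tau=|x|+s$, and apply Proposition B.4. With
$$H(N)=\max_{i\le d,\ |W|=s}|\partial^ig_{xW}(N)|,$$
we obtain, for $N_r\le\Lambda^2N_1$,
$$|\mathcal Pg_{xW}|\le O(N_1^{-1/2})H,\qquad|g_{yW}-g_{xW}|\le O(N_1^{-d-1})H.\tag{4}$$
The implied constants may depend on $t$, which is now fixed.

**Step three: few exceptional positions.** Let $H^*$ be the maximum of $H$ over real $N_r\in[N_{r-1},\Lambda N_{r-1}]$. If $H^*=0$ along a subsequence, all the functions vanish by (4). Otherwise, pass to a subsequence on which the same $W$ attains $H^*>0$. Define
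$$h(\sigma)=g_{xW}(N',e^\sigma N_{r-1})/H^*,\qquad0\le\sigma\le\log\Lambda .$$

These functions have $C^d$ norm one, and $\mathcal Ph\to0$ uniformly, where $\partial=d/d\sigma$. In particular, $h^{(d+1)}$ is bounded. By Arzelà–Ascoli, a subsequence converges in $C^d$ to a nonzero solution $h_\infty$ of $\mathcal Ph_\infty=0$. By Fact A.3, its zeros have total multiplicity at most $d$.

Choose small disjoint intervals around these zeros. Far enough along the subsequence, $|h|$ is bounded below outside them. On the interval around a zero of multiplicity $j$, $|h^{(j)}|$ is bounded below. Rolle's theorem then shows that $h$ has at most $d$ zeros.

The values of $\sigma$ corresponding to integers $N_r$ are $\Omega(1/N_1)$ apart. Suppose that at $j+1$ of them in such an interval, $|h|$ is at most the error $O(N_1^{-d-1})$ in (4). Their $j$-th divided difference is then $O(N_1^{j-d-1})=o(1)$. This contradicts the lower bound on $|h^{(j)}|$.

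Hence at most $d$ integers are exceptional in this sense. At every other integer, (4) shows that $g_{yW}$ has the same nonzero sign as $g_{xW}$. This proves (2).

For (1), let $J$ be generated by the $G_y$ alone. Repeat Step one without derivatives, and use $D=1$ in Step two. This gives
$$|g_{yW}-g_{xW}|\le o(1)\max_{|W'|=s}|g_{xW'}|.$$
Choose a word $W$ attaining the maximum along a subsequence. ∎

### C.2 Proof of the theorem

Add to $F$ the Relu of every difference of two logits. The gates now determine the prediction. Number the Relu features in their order in the list. In each induction below, bits not yet determined receive arbitrary permitted values. They do not affect the next gate.

**Part One: Gates in the periodic prefix.** Suppose the earlier gates are the same on every copy of $v$ after $u$. At each position within $v$, the argument of the next Relu is a function $f_T$ with $r=1$. Its sign is eventually constant. Absorbing finitely many copies of $v$ into $u$ makes this gate periodic as well.

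We may therefore assume that the gates on $uv^m$ are those of $uw^m$, for one marked word $w$. This only shifts $m$ by a constant, which is harmless after doubling $\Lambda$.

**Part Two: Gates in the rest of the input.** We construct a sparse word $x_0$ that begins and ends with $b$, and blocks $a'=\varphi^j(a)$, $b'=\varphi^j(b)$. These three words will have marks with the following property: for each $y\in\{a',b'\}^*$ and all large $m$, the gates on $uv^mx_0y$ are obtained by concatenating the marks.

Start with $x_0=b$ and $j=0$. Suppose the property holds for the gates before $\mathrm{Relu}(f)$. For each nonempty prefix $\pi$ of either marked block, consider the family $(w,x_0y\pi)$.

If all coefficients of its series for $f$ vanish identically in $y$, the new gate is eventually $0$ by Proposition B.4. Otherwise, let $P_\pi(y)$ be the first coefficient, in decreasing order of growth, that is not identically zero. Wherever it is nonzero, it determines the new gate for large $m$.

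Let $K$ bound the degrees of the $P_\pi$. Form $a''=\varphi^K(a')$ and $b''=\varphi^K(b')$ as words in the letters $a',b'$. By Lemma A.4(3), some $x\in\{b',a'b'\}^*$ satisfies $P_\pi(x\rho)\ne0$ for every $P_\pi$ and every proper prefix $\rho$ of $a''$ or $b''$ in these letters. For $y\in\{a'',b''\}^s$, Lemma A.4(2) gives
$$P_\pi(xy\rho)=P_\pi(x(b'')^s\rho).$$

The right side is a nonzero polynomial in $s$. All these polynomials have fixed nonzero signs for $s\ge s_0$. Replace $x_0$ by $x_0x(b'')^{s_0}$, and the blocks by $a'',b''$. The new gate is now determined by the current block and the position in it. At the finitely many positions of $x_0$, it is eventually constant in $m$. The new $x_0$ is sparse and begins and ends with $b$, which completes the induction.

For the final blocks, put
$$x_*=x_0a',\qquad A=a'b',\qquad B=b'.$$
Then $x_*$ has the required form. Every nonempty word in $A,B$ is sparse and ends with $b$.

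**Part Three: Gates after the input.** Fix an integer $\Lambda\ge\mathrm{len}(v)$. Write $X_m(y)=uv^mx_*y$, $A_K=\varphi^K(A)$ and $B_K=\varphi^K(B)$. The *late positions* are those of $e$ in $X_m(y)e$, together with the last positions of
$$X_m(y)\,e\,v^k\xi,\qquad0\le k\le\Lambda m,\quad1\le\mathrm{len}(\xi)\le\Lambda .$$
We prove the following by induction on $i$.

> $(*_i)$ There are $K$, $R$ and a finite set $\mathcal V\subset\{A,B\}^*$ such that, for every $t\ge1$, some $V\in\mathcal V$ and infinitely many $m$ have this property. On the inputs $X_m(yV)$ with $y\in\{A_K,B_K\}^t$, the first $i$ gates at late positions do not depend on $y$ and satisfy the constraint on marks. Moreover, $[0,\Lambda m]$ splits into at most $R$ intervals on each of which they do not depend on $k$.

The case $i=0$ is immediate. Assume $(*_{i-1})$, and let $f$ be the argument of the $i$-th Relu. Let the intervals start at $0,k_1,k_2,\dots$. For $k$ in the $j$-th interval, the value of $f$ is
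$$f_{T_y}(m,\ m+k_1,\dots,m+k_{j-1},\ m+k),$$
where $T_y$ is a family over the blocks $A_K,B_K$ with $\xi_1=x_*yVe$. Positions in $e$ give families with $r=1$. All these families belong to a finite collection independent of $t$ and $m$, because $\mathcal V$, $R$ and the set of marks are finite.

We refine $(K,\mathcal V)$ as follows. Choose $s,K'$ for which Lemma C.1, with $\Lambda+1$, applies to every family in this collection. Replace $(K,\mathcal V)$ by
$$\big(K+K',\ \{A_K,B_K\}^s\,\mathcal V\big).$$

Given a new value of $t$, apply what was already established with $5^{K'}t+s$ old blocks. This selects $V$ and infinitely many $m$. All previous agreements of gates persist for *every* choice of $W\in\{A_K,B_K\}^s$. After passing to a subsequence on which the relevant family is fixed, we are therefore free to choose $W$ by either part of Lemma C.1.

Perform one refinement using part (2) for each interval index and each $\xi$. The $i$-th gate then agrees for all $y$, except in $e$ and at boundedly many removed positions. Perform one further refinement using part (1) for each of these remaining positions.

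The number of refinements is bounded independently of $t$ and $m$. If fewer are needed, choose the remaining words $W$ arbitrarily. The number of changes of the new gate is likewise bounded, and the constraint on marks holds for large $m$ by Lemma B.1. This proves $(*_i)$.

Finally, apply the statement for all gates with $t=1$, and take $y=A_KV$ and $y'=B_KV$. They begin with $a$ and $b$, respectively, and give the same predictions at all late positions. An empty $\xi$ is covered by the last position of $e$ when $k=0$, and by the pair $(k-1,v)$ otherwise. ∎

## D Proofs of results in Section 4.2

### D.1 Proof of Theorem 4.2

Apply Theorem 4.1 with the two-symbol words
$$v=\texttt{0+},\qquad a=\texttt{1+},\qquad b=\texttt{0}{\times},$$
and consider the expressions $x=v^mx_*y\,\texttt0$ and $x'=v^mx_*y'\,\texttt0$. A term begins with $1$ exactly where $aa$ occurs. Thus every term of $x'$ begins with $0$. The same is true of $x$, except for one term $1$ immediately after $x_*$. Their values are $1$ and $0$.

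For (1), take $e=\texttt{0=}$ and $\Lambda=\mathrm{len}(x_*)+2$. Each computation preserves the following two properties.

- Every term of an expression obtained from $x'$ begins with $0$.
- An expression obtained from $x$ has one term $1$, and all its other terms begin with $0$. The text before that term is $v^k\xi$, with $k\le m$ and $\mathrm{len}(\xi)\le\mathrm{len}(x_*)$.

Suppose $F$ writes a correct first line on both inputs. On $x$, it writes $=$ and then $v^k\xi\,1$ as above. By Theorem 4.1, applied at each successive position, it writes the same symbols on $x'$. Its first line on $x'$ then has a term beginning with $1$, a contradiction. This happens for infinitely many $m$.

For (2), take $e=\texttt0$, $k=0$ and $\Lambda$ larger than the CoT bound. The transformer gives the same output on $x$ and $x'$, although their values differ. ∎

### D.2 Proof of Corollary 4.3

Take $e=\#$. For copying, let $v=b=0$ and $a=1$. For products, let $v=b$ be the identity and $a$ any other group element. In both cases, the required outputs on the two inputs share a prefix $v^m\xi$ with $\mathrm{len}(\xi)=\mathrm{len}(x_*)$, and differ at the next symbol. This contradicts Theorem 4.1 with $\Lambda=\mathrm{len}(x_*)$. ∎

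## E Proof of Theorem 5.1

**Part One: A real number that determines the input.** Call the digits and the right bracket *closing symbols*. Name the four operators and the left bracket $\alpha_0,\dots,\alpha_4$. If the expression $x$ has $\nu$ closing symbols, then it has length $2\nu-1$, and each $\alpha_i$ occurs fewer than $\nu$ times.

Give the symbols distinct codes from $2,4,\dots,2^{p+7}$. Let $C_j$ be the sum of the first $j$ codes, and put
$$S(x)=\sum_{j:\ x[j]\text{ closing}}\frac{C_j}{j}\,e^{1/j}.$$
Then $0<S(x)<\beta\nu$, where $\beta=3\cdot2^{p+7}$.

For a given $\nu$, the number $S(x)$ determines $x$. Indeed, $\omega=e^{1/(2\nu-1)!}$ is transcendental, so $S(x)$ determines the closing positions and their values $C_j$. Cut $x$ after each closing symbol. The first piece consists of left brackets and a digit. Each later piece is either a right bracket, or an operator followed by left brackets and a digit. Its length and code sum determine it.

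**Part Two: Features.** At position $t$, uniform attention gives each symbol count divided by $t$. A bounded feature can be multiplied by a $0/1$ function of the last symbol using two Relus.

At a closing position of the input, the number of digits minus the number of operators is one. We can therefore give these positions key $1/j$ and value $C_j/j$, and give all nonclosing positions key and value zero. Let $h_t$ be the resulting attention feature with query $1$. After the input, and until a closing symbol is generated, $h_t=S(x)/(t+E)$, where $E>0$ depends only on $x$.

Let $\nu_j$ count closing symbols up to position $j$, and let $I_j$ indicate that position $j$ holds $\alpha_0$. Define
$$\Delta_t=\sum_{j\le t}\Big(h_j+\frac{\beta\nu_j}{j}(1-3I_j)\Big).$$
Then $\Delta_t/t$ is a feature. Until the answer is written,
$$\Delta_t-\Delta_{t-1}=\frac{3\beta\nu}{t}(\sigma-I_t)+O_x(t^{-2}),\qquad\sigma=\frac{S(x)+\beta\nu}{3\beta\nu}\in\Big(\frac13,\frac23\Big).\tag{5}$$

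During this time $\Delta_t\neq0$. To see this, regard $\sum_jh_j$ as a rational function of $\omega$ over $\mathbb Q$. The term $h_1$ is constant. Every other term is nonnegative for $\omega>0$ and tends to zero as $\omega\to0$, while $h_t>0$. The function is thus nonconstant, so its value is transcendental. The rest of $\Delta_t$ is rational.

The CoT will contain $=$ exactly once, at its start. From then on, $1/t$ is a feature. For any integer affine form $\Phi$ in the symbol counts, $(2\Phi-1)/t$ is a nonzero feature whose sign tests $\Phi>0$.

Any finite rule based on the last symbol and such nonzero signs can be implemented with integer weights. For each case, take the minimum of its tests, signed to be positive when satisfied. Let the logit of a symbol be the maximum over the cases selecting it, or $-1$ if there are none. Minima and maxima are built from Relus, and exactly one logit is positive.

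**Part Three: Two counters.** After $=$, the transformer writes runs numbered $k=0,1,\dots$. Run $k$ repeats $\alpha_{k\bmod5}$ until its total count, including the input, reaches a target $n_k$. The targets increase strictly. Put $d_k=n_k-n_{k-1}$, and choose a constant $Q$ larger than the number of machine states.

Start with $n_0=\nu$, $d_1=1$ and $d_2=d_3=Q$. These first four runs are recognizable: the last symbol is not $\alpha_4$, and the count of $\alpha_4$ is below $\nu$.

During any later run, the other four counts are $n_{k-4},\dots,n_{k-1}$. By Part Two, $d_k$ can therefore be any positive piecewise affine function of these counts and $\nu$, with finitely many pieces and integer coefficients. It can also depend on $k\bmod5$.

Use successive differences to hold, in turn,
$$s,\qquad Q+c_1,\qquad Q+c_2,$$
where $1\le s<Q$ is a state and $c_1,c_2\ge0$ are counters. Exactly one of any three consecutive differences is below $Q$. This identifies the register being rewritten and supplies all three current values. We obtain a two-counter machine with affine updates, which may also use $\nu$, $n_{k-1}$ and $k\bmod5$.

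The machine can *observe* the sign of $\Delta$. Number the two successor states $s$ and $s+1$. When the count reaches $n_{k-1}+s$, end the run if $\Delta>0$, and otherwise write one more symbol.

In a halting state, the transformer writes the answer digit. Whenever the last symbol is closing, it tests the number of digits minus the number of operators. This is positive at the end of the input, where it predicts $=$. It is negative after the answer, where it predicts $\gamma_0$.

**Part Four: Identifying the input.** A two-counter machine can run any program on registers stored as the prime exponents of $c_1$, with $c_2=0$ between instructions [14]. First load $c_1=3^\nu$, by tripling $c_1$ from $1$ while counting up to $\nu$ in $c_2$, and then reset $c_2$. Next, alternate measurement rounds with a decision subroutine.

A round starts by observing the sign of $\Delta$. It repeats the following until the observed sign changes:

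1. Wait for a rewrite of $c_2$ with $k\equiv0\pmod5$ if the sign was positive, or $k\equiv1\pmod5$ if it was negative.
2. Set $c_2=10^4n_{k-1}$, and reset it to zero at its next rewrite.
3. Double $c_1$ to record the repetition, and observe the sign again.

Every round ends. Otherwise $c_1/n_{k-1}\to0$, and each repetition consists of five runs of length $(10^4+o(1))n_{k-1}$, together with negligible runs. The five runs start at position $(5+o(1))n_{k-1}$. The sum of $1/t$ tends to $\ln2001$ over the first run, and to $\ln10001$ over all five. Their ratio exceeds $4/5$. By (5), each late repetition moves $\Delta$ by at least a fixed amount toward the opposite sign, a contradiction.

Between consecutive observations in a round, $t$ grows by a bounded factor. Hence $\Delta=O_x(1)$ at the end of every round.

Now suppose two inputs $x\neq\tilde x$ with the same $\nu$ gave identical observations through infinitely many rounds. Their CoTs would coincide, at the same positions, from run $5$ onward. By (5), their values of $\Delta_t$ would differ by
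$$(S(x)-S(\tilde x))\ln t+O(1).$$
This is unbounded, whereas both values stay bounded at the ends of rounds. So any two such inputs are eventually distinguished.

The decision subroutine lists the finitely many inputs with the given $\nu$. It simulates the transformer on each candidate until the candidate either contradicts or reproduces all recorded observations. The construction of the transformer from the subroutine is effective, so Kleene's recursion theorem [20] allows the subroutine to use the transformer's own description.

Each simulation is finite, because it follows the actual computation for as long as the observations agree. It is also effective, since every tested real number is computable and nonzero.

If one candidate remains, the subroutine evaluates it and halts with that digit. Otherwise, it requests another round. The true input is never discarded, and no other candidate survives forever. The transformer therefore halts with the correct value on every expression. ∎
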